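\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cM}{{\cal M}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\bf\LARGE Causal betweenness in finite populations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.7cm}

\begin{center}
{\bf Abstract}
\end{center}
{\small Representing an abstract causal betweenness on $m$ points in a
space of equally likely outcomes takes, in the worst case,
$\Omega(m^6)$ and $O(m^6\log^4m)$ outcomes; for transitive
betweennesses, the same bounds hold with $m^4$ in place of $m^6$. In
arbitrary finite probability spaces, the best margin with which
Reichenbach's inequalities can be met is, in the worst case, of order
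$m^{-3}$ in general, $m^{-2}$ for transitive betweennesses, and $m^{-1}$
for totally orderable ones.}

\section{Introduction}

All probability spaces in this paper are finite, and $AB$ stands for the
intersection of events $A$ and $B$. A space is {\em uniform\/} if its
outcomes are equally likely. We may think of a uniform space as a
population, in which probabilities are relative frequencies.

In the terminology of Reichenbach (1956, p.~190), $B$ is {\em causally
between\/} $A$ and $C$ when
\begin{eqnarray}
\Prob(AC)&>&\Prob(A)\Prob(C),\label{cb1}\\
\Prob(C|B)&>&\Prob(C|A),\label{cb2}\\
\Prob(A|B)&>&\Prob(A|C),\label{cb3}\\
\Prob(AC|B)&=&\Prob(A|B)\Prob(C|B),\label{cb4}\\
\Prob(B-A)>0,&&\Prob(B-C)>0.\label{cb5}
\end{eqnarray}
A {\em representation\/} of a ternary relation $\cB$ on a finite set $X$
is a family of distinct events $E_i$ ($i\in X$) such that $E_j$ is
causally between $E_i$ and $E_k$ precisely when $(i,j,k)\in\cB$.
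Relations that have a representation are {\em abstract causal
betweennesses}.

Chv\'atal and Wu (2012) characterized these relations. A {\em
betweenness\/} is a set $\cB$ of triples of distinct points that, along
with each $(i,j,k)$, contains $(k,j,i)$ and does not contain $(k,i,j)$.
Its directed graph $G(\cB)$ has the unordered pairs of points for
vertices, and an edge from $\{i,j\}$ to $\{i,k\}$ for each $(i,j,k)$ in
$\cB$. Their theorem says that
\begin{quote}
the abstract causal betweennesses are exactly the betweennesses $\cB$
for which $G(\cB)$ is acyclic.
\end{quote}
Their two corollaries place two classes among these relations. The first
consists of the betweennesses that we shall call {\em transitive\/},
those with
\[
(i,j,k),\,(i,l,j)\in\cB\;\Rightarrow\;(i,l,k)\in\cB .
\]
The second consists of the {\em totally orderable\/} betweennesses,
whose points can be numbered so that each triple is increasing or
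decreasing.

We ask how economical a representation can be. Its {\em size\/} is the
number of outcomes; its {\em width\/} is the largest number of outcomes
in one of its events; when $\cB$ is nonempty, its {\em margin\/} is
\[
\min\{\Prob(E_i|E_j)-\Prob(E_i|E_k):(i,j,k)\in\cB\},
\]
the least slack in (\ref{cb2}) and (\ref{cb3}). For $m$ points, the
construction of Chv\'atal and Wu has size $2^m$ and margin below
$4^{-m}$. The companion construction for conjunctive forks, by
Chv\'atal, Mat\'u\v{s}, and Zw\'ol\v{s} (2016), also uses $2^m$ outcomes.

When outcomes may be weighted at will, Carath\'eodory's theorem reduces
the size to $O(m^3)$, since only $O(m^3)$ probabilities of intersections
have to be preserved (see Koller and Megiddo (1994)). One might expect
uniform spaces to behave similarly. Our Theorem~\ref{thm1} shows that
they do not: the right exponent is $6$. Theorem~\ref{thm2} shows that it
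is $4$ for transitive betweennesses, and Theorem~\ref{thm3} finds the
worst-case margin for each of the three classes. We know of no earlier
bounds of these kinds for causal betweenness.

The exponent $6$ has three sources. A betweenness can force some $m^2$
correlations into a prescribed order. It can also squeeze the
corresponding conditional probabilities into intervals of length about
$1/m$, so that a resolution of $m^{-3}$ is needed. Finally, in a
population of $N$ individuals, equation (\ref{cb4}) forces most of these
conditional probabilities to have denominators at most $\sqrt N$.

That independence in uniform spaces is constrained by divisibility was
studied by Eisenberg and Ghosh (1987) and Sonin (2012). Our squeezing
argument is a weighted form of the negative-type inequality for
Euclidean distances; the bipartite arrangement that it uses is familiar
from work on orders of distances (Bilu and Linial (2005), Maldonado et
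al.\ (2026)). The upper bound on size draws on the sine transform of
Krivine (1979), the multilinear singular value decomposition (De
Lathauwer et al.\ (2000)), and signed designs in the manner of Graver
and Jurkat (1973). Kuperberg, Lovett, and Peled (2017) give a different
and general method for realizing prescribed counts exactly.

\section{Results}

There are positive constants $c_1,c_2$ such that the following
statements hold for all sufficiently large $m$.

\begin{thm}\label{thm1}
{\rm (a)} Some abstract causal betweenness on $m$ points has no uniform
representation of width, and hence none of size, at most $c_1m^6$.

{\rm (b)} Every abstract causal betweenness on $m$ points has a uniform
representation of width at most $4m^6$, and it has a uniform
representation of size at most $c_2m^6\log^4m$.
\end{thm}

\begin{thm}\label{thm2}
{\rm (a)} Some transitive betweenness on $m$ points has no uniform
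representation of width, and hence none of size, at most $c_1m^4$.

{\rm (b)} Every transitive betweenness on $m$ points has a uniform
representation of width at most $16m^4$, and it has a uniform
representation of size at most $c_2m^4\log^4m$.
\end{thm}

\begin{thm}\label{thm3}
Let $\kappa=3$ for the class of all abstract causal betweennesses,
$\kappa=2$ for the class of transitive betweennesses, and $\kappa=1$ for
the class of totally orderable betweennesses. In each class, every
nonempty member on $m$ points has a representation with margin at least
$c_1m^{-\kappa}$, and some nonempty member on $m$ points has no
representation, uniform or not, with margin above $c_2m^{-\kappa}$.
\end{thm}

\begin{cor}\label{cor1}
Some abstract causal betweenness on $m$ points has a representation by
at most $m^3$ outcomes with rational probabilities, and yet, in each of
its representations with rational probabilities, every common
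denominator of the probabilities of the outcomes exceeds $c_1m^6$.
\end{cor}

The bounds on width and on margin are thus tight up to constant factors,
and those on size are tight up to a factor $O(\log^4m)$. We do not
determine the worst-case size or width for totally orderable
betweennesses.

\section{Proofs}

Logarithms are natural unless a base is shown. We write $ij$ for
$\{i,j\}$, $\Prob(i)$ for $\Prob(E_i)$, and $\Prob(i|j)$ for
$\Prob(E_i|E_j)$. For events of positive probability, set
\[
r(ij)=\frac{\Prob(E_iE_j)}{\Prob(i)\Prob(j)}=\frac{\Prob(i|j)}{\Prob(i)} .
\]
In a representation with margin $\delta$,
\begin{equation}\label{step}
(i,j,k)\in\cB\;\Rightarrow\;r(ij)-r(ik)\ge\delta/\Prob(i)>0.
\end{equation}
The lower bounds rest on three lemmas.

\begin{lem}\label{squeeze}
Let $U,V$ be disjoint sets of $2n$ points each, indexing events of
positive probability. For $y$ in $U$, set
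\[
g(y)=\min_{v\in V}\Prob(y|v)-\max_{u\in U-\{y\}}\Prob(y|u);
\]
for $y$ in $V$, define $g(y)$ with $U$ and $V$ interchanged. Then one of
$U,V$ contains a set $T$ of $n$ points such that $g(y)\le1/n$ for all
$y$ in $T$.
\end{lem}

\noindent{\bf Proof.}
Otherwise $g>1/n$ on some $U'\subseteq U$ and $V'\subseteq V$ of $n+1$
points each. Consider the random variable
\[
f=\sum_{u\in U'}\frac{{\bf 1}_{E_u}}{\Prob(u)}
-\sum_{v\in V'}\frac{{\bf 1}_{E_v}}{\Prob(v)} .
\]
Group the terms of $\Ex f^2$ by their first factor. A point $y$ of $U'$
contributes
\[
\frac1{\Prob(y)}\Bigl(1+\sum_{u\in U'-\{y\}}\Prob(y|u)-\sum_{v\in V'}\Prob(y|v)\Bigr)
\le\frac{1-ng(y)}{\Prob(y)}<0,
\]
and each point of $V'$ likewise makes a negative contribution. Hence
$\Ex f^2<0$, which is absurd. \hfill$\Box$

\begin{lem}\label{count}
Let $T,W$ be disjoint sets of $n$ points each, and let $1\le K\le n^6$.
Consider all families of nonempty sets $E_i$ $(i\in T\cup W)$, each with
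at most $K$ elements, such that
\begin{itemize}
\item[\rm (i)] $|E_w|$ divides $|E_yE_w|\cdot|E_{y'}E_w|$ whenever $w\in W$
and $y,y'$ are distinct points of $T$;
\item[\rm (ii)] for each $y$ in $T$, the numbers $|E_yE_w|/|E_w|$ $(w\in W)$
lie in an interval of length $1/n$.
\end{itemize}
Call the list of all $|E_y|$, $|E_w|$, $|E_yE_w|$ $(y\in T$, $w\in W)$ the
{\em table} of the family. The number of tables is at most
\[
2^{O(n\log^2n)}\,(1+2\sqrt K/n)^{n^2}.
\]
\end{lem}

\noindent{\bf Proof.}
Let $s_w$ be the least positive integer whose square is a multiple of
$|E_w|$. Call $(y,w)$ {\em exceptional\/} if $s_w$ does not divide
$|E_yE_w|$. In that case, the exponent of some prime in $|E_yE_w|$ is
less than half of its exponent in $|E_w|$. By (i), for a fixed $w$, each
prime can play this role for only one $y$. Therefore each $w$ is in at
most $\log_2K$ exceptional pairs.

To specify a table, first list all $|E_y|$ and $|E_w|$. Next list the
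exceptional pairs, along with their values $|E_yE_w|$. Then, using (ii),
give for each $y$ an integer $k_y$ in $\{0,\ldots,n\}$ such that
\[
k_y/n\le|E_yE_w|/|E_w|\le(k_y+2)/n\quad\mbox{for all $w$ in $W$.}
\]
All of this can be done in $2^{O(n\log^2n)}$ ways. Each remaining
$|E_yE_w|$ is a multiple of $s_w$ in a known interval of length
$2|E_w|/n$. Since $s_w\ge\sqrt{|E_w|}$, it has at most $1+2\sqrt K/n$
possible values. \hfill$\Box$

\medskip

In a uniform representation, (\ref{cb4}) for the triple $(y,w,y')$ reads
\[
|E_yE_wE_{y'}|\cdot|E_w|=|E_yE_w|\cdot|E_{y'}E_w|,
\]
and so (i) holds whenever all these triples belong to $\cB$.

\begin{lem}\label{force}
Let $e_1,\ldots,e_k$ be all the pairs in a set $Y$ of at least three
points, listed in any order, and choose a point $a_t$ in each $e_t$. There
is an abstract causal betweenness $\cB$ on a set of $18|Y|$ points
containing $Y$ such that
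\begin{itemize}
\item[\rm (i)] for distinct $i,j,l$ in $Y$, if $il$ precedes both $ij$ and
$jl$ in the list, then $(i,j,l)\in\cB$;
\item[\rm (ii)] every representation of $\cB$ with margin $\delta$ satisfies
\[
r(e_{t+1})-r(e_t)\ge\delta/\Prob(a_t)\qquad(1\le t<k).
\]
\end{itemize}
\end{lem}

\noindent{\bf Proof.}
For $t<k$, write $e_t=a_tb_t$ and $e_{t+1}=c_td_t$ with $c_t\notin e_t$,
and set $Y_t=e_t\cup e_{t+1}$. Each point lies in at most $2(|Y|-1)$ of
the sets $Y_t$, and so each $Y_t$ meets fewer than $8|Y|$ others.

From a set of $8|Y|$ new points, choose points $x_t$ greedily so that
$x_s\ne x_t$ whenever $s\ne t$ and $Y_s$ meets $Y_t$. No point is chosen
more than $|Y|/3$ times. Hence, from a further set of $9|Y|$ new points,
we can choose points $z_t$ greedily so that $z_s\ne z_t$ whenever
$s\ne t$ and either $Y_s$ meets $Y_t$ or $x_s=x_t$. Now all the pairs
$a_tx_t$, $x_tz_t$, $z_tc_t$ are distinct. Set $\rho(e_t)=4t$ for
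$t\le k$, set
\[
\rho(a_tx_t)=4t+1,\qquad\rho(x_tz_t)=4t+2,\qquad\rho(z_tc_t)=4t+3
\]
for $t<k$, and set $\rho=\infty$ on all other pairs. The pairs $b_tx_t$
and $c_tx_t$ have $\rho=\infty$: if one of them were $a_sx_s$, then $Y_s$
would meet $Y_t$, forcing $s=t$, whereas $a_t\notin\{b_t,c_t\}$. In the
same way, $a_tz_t$ and $d_tz_t$ have $\rho=\infty$.

Let $\cB$ consist of all triples $(i,j,l)$ of distinct points with
$\rho(il)<\rho(ij)$ and $\rho(il)<\rho(jl)$. This is a betweenness, and
$\rho$ decreases along the edges of $G(\cB)$; hence $\cB$ is an abstract
causal betweenness. It satisfies (i), so every point of $Y$ is in a
triple and has positive probability in each representation. It also
contains
\[
(a_t,x_t,b_t),\quad(x_t,z_t,a_t),\quad(z_t,c_t,x_t),\quad(c_t,d_t,z_t).
\]
Applied to these four triples, (\ref{step}) gives
\[
r(e_t)+\delta/\Prob(a_t)\le r(a_tx_t)<r(x_tz_t)<r(z_tc_t)<r(e_{t+1}).
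\]
This proves (ii). \hfill$\Box$

\medskip

We shall construct examples on $90n$ and on $6n$ points for all large
$n$. Other values of $m$ are handled by adding points that are in no
triple.

\pf{Proof of Theorem~\ref{thm1}(a).}
Take disjoint sets $U,V,W$ with $|U|=|V|=2n$ and $|W|=n$. Let $Y$ be
their union, and let $F$ be the set of pairs with one point in $U\cup V$
and the other in $W$. List the pairs in $Y$ as follows: first the pairs
within $U$, within $V$, and within $W$; then the pairs in $F$, in a
uniformly random order; last the pairs joining $U$ to $V$. When
$e_t\in F$, let $a_t$ be its point in $U\cup V$; choose the other $a_t$
arbitrarily. Lemma~\ref{force} provides an abstract causal betweenness
$\cB$ on $90n$ points.

Suppose that $\cB$ has a uniform representation of width at most
$K=n^6/36$. Let $T$ be as in Lemma~\ref{squeeze}; say $T\subseteq U$.
Since $r$ increases along the list,
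\begin{equation}\label{sandwich}
\Prob(y|u)<\Prob(y|w)<\Prob(y|v)
\end{equation}
for all $y\in T$, $u\in U-\{y\}$, $w\in W$, $v\in V$. Together with
$g(y)\le1/n$, this gives condition (ii) of Lemma~\ref{count}. Condition
(i) holds as well, since $yy'$ precedes $yw$ and $y'w$, so that
$(y,w,y')\in\cB$.

The table of this family determines the order of the $n^2$ numbers
$r(yw)$ with $y\in T$, $w\in W$, and so it determines the order of these
$n^2$ pairs in our list. For a fixed $T$ and a fixed table, the random
order agrees with the table with probability at most
$1/(n^2)!\le(e/n^2)^{n^2}$. There are at most $2^{2n+1}$ choices of $T$.
Therefore the probability that $\cB$ has a uniform representation of
width at most $K$ is at most
\[
2^{O(n\log^2n)}\Bigl(1+\frac{n^2}3\Bigr)^{n^2}\Bigl(\frac e{n^2}\Bigr)^{n^2},
\]
which tends to $0$ because $e<3$. \hfill$\Box$

\pf{Proof of Theorem~\ref{thm2}(a).}
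Take disjoint sets $U,V,W_U,W_V$ with $|U|=|V|=2n$ and $|W_U|=|W_V|=n$.
For each $y$ in $U$, choose a uniformly random linear order $\sigma_y$ of
$W_U$. Extend it to a partial order $<_y$ on $V\cup W_U\cup(U-\{y\})$ by
placing the antichain $V$ below $W_U$ and the antichain $U-\{y\}$ above
$W_U$. Do the same for each $y$ in $V$, with $U$ and $V$ interchanged;
all the random choices are independent. Let $\cB$ consist of the triples
$(y,a,b)$ with $y\in U\cup V$ and $a<_yb$, and of their reversals.

We claim that, for each point $i$, the relation $\{(a,b):(i,a,b)\in\cB\}$
is a strict partial order. By symmetry, we may assume $i\in U\cup W_U$.
If $i\in U$, then the relation is just $<_i$. Indeed, a reversal
$(i,a,y)$ comes from $a<_yi$, which forces $y\in U$ and
$a\in V\cup W_U$, and then $a<_iy$ holds already. If $i\in W_U$, then
each pair $(a,b)$ in the relation has $a\in V\cup W_U$ and $b\in U$, and
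the claim is trivial. Since $\cB$ is closed under reversal, the claim
implies that it is a transitive betweenness.

Suppose that $\cB$ has a uniform representation of width at most
$K=n^4/36$. Let $T$ be as in Lemma~\ref{squeeze}; say $T\subseteq U$, and
write $W=W_U$. As $a<_yb$ implies $\Prob(y|a)>\Prob(y|b)$, we have
(\ref{sandwich}) again. Also $(y,w,y')\in\cB$ for all $w$ in $W$ and
distinct $y,y'$ in $T$. Thus Lemma~\ref{count} applies, and the table
determines the $n$ orders $\sigma_y$ with $y\in T$. Since
$(n!)^{-n}\le(e/n)^{n^2}$, the probability that such a representation
exists is at most
\[
2^{O(n\log^2n)}\Bigl(1+\frac n3\Bigr)^{n^2}\Bigl(\frac en\Bigr)^{n^2},
\]
which tends to $0$. \hfill$\Box$

\bigskip

We turn to the upper bounds. Let $\cB$ be an abstract causal betweenness
on $X=\{1,\ldots,m\}$. Following Chv\'atal and Wu, we assign to the pairs
ranks $\rho(ij)$ in $\{1,\ldots,h\}$ so that
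\begin{equation}\label{rank}
(i,j,k)\in\cB\;\Rightarrow\;\rho(ij)>\rho(ik).
\end{equation}
In general we take $h=\binom m2$, which is possible as $G(\cB)$ is
acyclic. When $\cB$ is transitive, we take $h=m$ and let $\rho(ij)$ be
$m$ minus the number of points $l$ with $(i,l,j)\in\cB$.

Call a three-point set {\em used\/} if some ordering of it is in $\cB$.
A used set has just one middle point. Causal betweenness of events is
itself a betweenness, and so distinct events represent $\cB$ as soon as
(\ref{cb1})--(\ref{cb5}) hold for every triple in $\cB$ and (\ref{cb4})
fails for every ordering of every unused set.

\begin{lem}\label{sparse}
$\cB$ has a uniform representation of width $16m^2h^2$ in which no
outcome belongs to four of the events. If $\cB$ is nonempty, its margin
is at least $1/(4mh)$.
\end{lem}

\noindent{\bf Proof.}
Set $L=4mh$ and $b_{ij}=h+\rho(ij)$, so that $h<b_{ij}\le2h$. As in
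Chv\'atal and Wu (2012), we fill in the intersections from triples
downward. For each used set $\{i,j,k\}$ with middle point $j$, create
$b_{ij}b_{jk}$ outcomes that lie in $E_i,E_j,E_k$ and in no other event.
At this stage $|E_iE_j|\le4mh^2<Lb_{ij}$. Add outcomes that lie only in
$E_i$ and $E_j$ until $|E_iE_j|=Lb_{ij}$. Now $|E_i|\le2mhL<L^2$. Add
outcomes that lie only in $E_i$ until $|E_i|=L^2$. Finally, add outcomes
that lie in no event until there are $4mL^2$ outcomes in all.

We have $\Prob(i|j)=b_{ij}/L$, which is strictly between
$\Prob(i)=h/L$ and $1$. This gives (\ref{cb1}), (\ref{cb5}), and
distinctness of the events. For triples in $\cB$, (\ref{rank}) gives
(\ref{cb2}) and (\ref{cb3}) with slack at least $1/L$, and (\ref{cb4})
holds by construction. For orderings of unused sets, the left side of
(\ref{cb4}) is zero and the right side is not. \hfill$\Box$

\medskip

This space has size $64m^3h^2$. To save nearly a factor of $m$, we shall
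use events of probability $1/2$. Let $\cI$ be the family of subsets of
$X$ with one, two, or three points. For $v$ in $\mathbb R^m$, define
$\phi(v)$ in $\mathbb R^{\cI}$ by $\phi_I(v)=\prod_{i\in I}v_i$. Let
$\cM$ be the convex hull of the vectors $\phi(v)$ with
$v\in\{-1,1\}^m$. By multilinearity, $\cM$ contains $\phi(v)$ for all $v$
in $[-1,1]^m$. Set
\[
\lambda=20\log m,\qquad\eta=\frac1{135\lambda^2m}.
\]

\begin{lem}\label{box}
If $m$ is large, then $\cM$ contains $[-\eta,\eta]^{\cI}$.
\end{lem}

\noindent{\bf Proof.}
We begin with two kinds of members of $\cM$.

(A) Every vector of $\ell_1$-norm at most $1$ is in $\cM$. Indeed,
averaging $\phi$ over the sign vectors with $\phi_I=1$, or over those
with $\phi_I=-1$, gives the $I$-th unit vector or its negative.

(B) Let $A$ be a symmetric matrix with zero diagonal and operator norm
$\|A\|\le1/2$. Then the vector with coordinates $A_{ij}$ on pairs and $0$
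elsewhere is in $\cM$. To see this, recall that the operator norm is
submultiplicative under entrywise products (Horn and Johnson (1991),
Chapter~5). Hence the matrix $A'$ with entries $\sin(\pi A_{ij}/2)$ has
norm at most $\sinh(\pi/4)<1$, and there is a centered Gaussian vector
with covariance $\mathrm{Id}+A'$. The signs of its coordinates have
vanishing odd moments and, by Sheppard's formula, pairwise correlations
$(2/\pi)\arcsin A'_{ij}=A_{ij}$.

Now let $\Theta$ be a symmetric $m\times m\times m$ array with
$|\Theta_{ijk}|\le1/m$, vanishing when two subscripts agree. We claim
that
\begin{quote}
(C) the vector with coordinates $\Theta_{ijk}/(27\lambda^2)$ on
three-point sets and $0$ elsewhere is a sum of three members of $\cM$.
\end{quote}
The lemma will follow. If $\|w\|_\infty\le\eta$, then (A), (B), and (C)
apply to the parts of $5w$ on singletons, pairs, and three-point sets,
respectively; thus $5w$ is a sum of five members of $\cM$.

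To prove (C), consider the positive semidefinite matrix $\Gamma$ with
$\Gamma_{kl}=\sum_{i,j}\Theta_{ijk}\Theta_{ijl}$. Its diagonal entries are
at most $1$, and so its eigenvalues are at most $m$. Set
$R=\lceil\log_2m\rceil$ and $Q_0=\mathrm{Id}$. For $\ell\ge1$, let
$Q_\ell$ be the orthogonal projection onto the span of the eigenvectors
of $\Gamma$ with eigenvalues above $2^\ell$; note that $Q_R=0$. Set
$D_\ell=Q_\ell-Q_{\ell+1}$. With $\preceq$ denoting the semidefinite
order, we have
\begin{equation}\label{proj}
2^\ell(Q_\ell)_{ii}\le1,\qquad D_\ell\Gamma D_\ell\preceq\Gamma,\qquad
D_\ell\Gamma D_\ell\preceq2^{\ell+1}\mathrm{Id};
\end{equation}
the first inequality is trivial for $\ell=0$ and follows from
$2^\ell Q_\ell\preceq\Gamma$ for $\ell\ge1$. Furthermore,
\[
Q_\ell^{\otimes3}-Q_{\ell+1}^{\otimes3}
=Q_\ell\otimes Q_\ell\otimes D_\ell
+Q_\ell\otimes D_\ell\otimes Q_{\ell+1}
+D_\ell\otimes Q_{\ell+1}\otimes Q_{\ell+1}.
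\]
Apply this identity to $\Theta$ and sum over $\ell$. Writing
$\mathrm{Sym}$ for the average over the six permutations of subscripts,
and using the symmetry of $\Theta$, we find
\begin{equation}\label{tele}
\Theta=\sum_{\ell=0}^{R-1}\;\sum_{(\Pi,\Pi')}
\mathrm{Sym}\,(\Pi\otimes\Pi'\otimes D_\ell)\Theta,
\end{equation}
where $(\Pi,\Pi')$ runs through $(Q_\ell,Q_\ell)$, $(Q_\ell,Q_{\ell+1})$,
$(Q_{\ell+1},Q_{\ell+1})$.

Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^m$,
and define $\tau$ by $\tau_k=\sum_{i,j}\Theta_{ijk}\xi_i\xi'_j$. Then
$\Ex(\xi\otimes\xi'\otimes\tau)=\Theta$ and $\Ex\tau\tau^T=\Gamma$.
Independently of $\xi,\xi'$, select at most one of the $3R$ terms of
(\ref{tele}), choosing the term $(\ell,\Pi,\Pi')$ with probability
$2^{-\ell}/6$; these probabilities sum to less than $1$. Set
\[
x=2^{\ell/2}\Pi\xi,\qquad y=2^{\ell/2}\Pi'\xi',\qquad z=D_\ell\tau
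\]
if a term is selected, and $x=y=z=0$ otherwise. By (\ref{proj}) and
(\ref{tele}),
\[
\mathrm{Sym}\,\Ex(x\otimes y\otimes z)=\Theta/6,\qquad
\Ex xx^T,\;\Ex yy^T,\;\Ex zz^T\preceq R\cdot\mathrm{Id}.
\]

Given the selected term, (\ref{proj}) shows that each $x_i$ and $y_i$ is
a centered Gaussian of variance at most $1$. It also shows that each
$z_i$ is a bilinear form in $\xi,\xi'$ whose singular values $s_j$
satisfy $\sum s_j^2=(D_\ell\Gamma D_\ell)_{ii}\le1$; hence the
conditional expectation of $e^{\pm z_i/2}$ is
$\prod_j(1-s_j^2/4)^{-1/2}\le(3/4)^{-1/2}$. Therefore, for all $t>0$,
\begin{equation}\label{tails}
\Prob(|x_i|>\sqrt t),\;\Prob(|y_i|>\sqrt t)\le2e^{-t/2},\qquad
\Prob(|z_i|>t)\le3e^{-t/2}.
\end{equation}

Take two further independent uniform signs $\epsilon,\epsilon'$ and set
\[
v=\frac13\Bigl(\frac{\epsilon x}{\sqrt\lambda}
+\frac{\epsilon'y}{\sqrt\lambda}+\frac{\epsilon\epsilon'z}\lambda\Bigr).
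\]
Averaging over the signs gives
\[
\Ex v=0,\qquad\Ex v_iv_jv_k=\frac{\Theta_{ijk}}{27\lambda^2},\qquad
\Ex vv^T\preceq\frac19\Bigl(\frac{2R}\lambda+\frac R{\lambda^2}\Bigr)\mathrm{Id}
\preceq\frac12\,\mathrm{Id}.
\]
The off-diagonal part of $\Ex vv^T$ is a difference of two matrices
between $0$ and $\frac12\mathrm{Id}$, so its norm is at most $1/2$. Thus
the vector in (C) is the sum of $\Ex\phi(v)$ and a vector of type (B).

Finally, let $v'=v$ if $v\in[-1,1]^m$ and $v'=0$ otherwise. Then
$\Ex\phi(v')\in\cM$. By (\ref{tails}), we have $\Prob(v'\ne v)\le7m^{-9}$
and $\Ex\phi_I(v)^2=O(1)$. By the Cauchy--Schwarz inequality, each
coordinate of $\Ex\phi(v)-\Ex\phi(v')$ is $O(m^{-9/2})$, and so this
difference is of type (A). This proves (C). \hfill$\Box$

\begin{lem}\label{integer}
Let $m$ be large, let $N$ be a power of $2$ with $N\ge m^4\log^4m$, and
let $n_I$ $(I\in\cI)$ be integers such that
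$|n_I-2^{-|I|}N|\le\eta N/108$. Then some set of $N$ elements has subsets
$E_1,\ldots,E_m$ with $|\bigcap_{i\in I}E_i|=n_I$ for all $I$ in $\cI$.
\end{lem}

\noindent{\bf Proof.}
Identify each sign vector with the set of its positive coordinates. For
a multiset $\mu$ of subsets of $X$, let $n_I(\mu)$ count the members that
contain $I$, and let $\phi_I(\mu)$ be the sum of $\phi_I$ over the
members. We allow $I=\emptyset$, where both numbers equal $|\mu|$, and we
extend both definitions linearly to integer combinations of sets. We
need a multiset $\mu$ with $|\mu|=N$ and $n_I(\mu)=n_I$ for all $I$ in
$\cI$. The two kinds of counts are related by
\begin{equation}\label{inv}
\begin{split}
n_I(\mu)&=2^{-|I|}\sum_{J\subseteq I}\phi_J(\mu),\\
\phi_I(\mu)&=\sum_{J\subseteq I}(-1)^{|I-J|}2^{|J|}n_J(\mu).
\end{split}
\end{equation}
Define $w$ in $\mathbb R^{\cI}$ by substituting the prescribed numbers
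$n_J$, with $n_\emptyset=N$, in the second formula. Our hypothesis gives
$\|w\|_\infty\le27\eta N/108=\eta N/4$.

In the first stage we approximate $w$. Let $N_0$ be the least power of
$2$ that is at least $32\eta^{-2}\log m$. Suppose that $q\ge N_0$ and
$\|w'\|_\infty\le\eta q$. By Lemma~\ref{box}, $w'/q$ is the mean of $\phi$
under some distribution on sign vectors. Draw $q$ independent samples
from it. By the inequality of Hoeffding (1963), a given coordinate of the
sum of their $\phi$-vectors misses that of $w'$ by more than $\eta q/2$
with probability at most $2e^{-\eta^2q/8}\le2m^{-4}$. So some $q$ sign
vectors leave an error of at most $\eta q/2$ in every coordinate. Apply
this step with $q=N/4,N/8,\ldots,N_0$, first to $w$ and then to the
successive errors. We obtain a multiset $\mu_0$ of $N/2-N_0$ sets with
\[
|w_I-\phi_I(\mu_0)|\le\Delta\quad(I\in\cI),\qquad\mbox{where }
\Delta=\eta N_0/2=O(m\log^3m).
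\]

In the second stage we pad $\mu_0$. Let $H$ be the power of $2$ with
$2m\le H<4m$. Take the rows of a Hadamard matrix of order $H/2$,
restricted to $m$ columns, along with their negatives. Call a
coordinatewise product of this multiset with a fixed sign vector a {\em
block}. A block has $H$ members, $\phi_I$ sums to zero over it for all $I$
in $\cI$, and each subset of $X$ is a member of some block. Form $\mu_1$
by adding $(N/2+N_0)/H$ blocks to $\mu_0$; we shall choose them in a
moment. Then $|\mu_1|=N$. By (\ref{inv}), the integers
$d_I=n_I-n_I(\mu_1)$ satisfy $|d_I|\le\Delta$ and do not depend on the
choice of blocks.

In the third stage we remove these errors. For disjoint sets $J,Z$ with
$|J|\in\{1,2\}$, consider the formal combination
\[
\nu_{J,Z}=\sum_{J'\subseteq J}(-1)^{|J-J'|}\,[J'\cup Z].
\]
The count $n_I(\nu_{J,Z})$ is $1$ if $J\subseteq I\subseteq J\cup Z$ and
$0$ otherwise. Hence adding $\nu_{J,\emptyset}$ raises $n_J$ by one and
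changes no other count. When $|J|=2$, adding
$\nu_{J,Z}-\nu_{J,\emptyset}$ raises $n_{J\cup\{k\}}$ by one for each $k$
in $Z$ and changes no other count with $|I|\le3$. For each pair $i<j$,
the vector $(d_{\{i,j,k\}})_{k>j}$ is a sum of at most $2\Delta$ vectors
of the form $\pm{\bf 1}_Z$. It follows that some integer combination
$\nu$ of sets, whose coefficients have absolute values summing to
$O(m^2\Delta)=O(m^3\log^3m)$, satisfies $n_\emptyset(\nu)=0$ and
$n_I(\nu)=d_I$ for all $I$ in $\cI$.

There are at least $N/(8m)\ge m^3(\log^4m)/8$ blocks at our disposal. For
large $m$, we can therefore assign to each negative term of $\nu$,
counted with multiplicity, a block of its own, and choose this block to
contain that set as a member. Then $\mu_1+\nu$ has no negative
coefficients, and it is the required multiset. \hfill$\Box$

\pf{Proof of Theorems~\ref{thm1}(b) and \ref{thm2}(b).}
The bounds on width come from Lemma~\ref{sparse} with $h=\binom m2$ and
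$h=m$. For the bounds on size, let $L$ be the least power of $2$ that is
at least $41h/\eta$, and set $N=8L^2$. As $h\ge m$, we have
$m^4\log^4m\le N=O(h^2m^2\log^4m)$. Prescribe
\[
n_{\{i\}}=4L^2,\qquad n_{\{i,j\}}=2L(L+\rho(ij)),
\]
\[
n_{\{i,j,k\}}=\begin{cases}
(L+\rho(ij))(L+\rho(jk))&\mbox{if $\{i,j,k\}$ is used, with middle point $j$,}\\
L^2&\mbox{if $\{i,j,k\}$ is unused.}
\end{cases}
\]
Each $n_I$ differs from $2^{-|I|}N$ by at most $3Lh\le\eta N/108$, and so
Lemma~\ref{integer} provides events with these counts in a uniform space
of size $N$. Here $\Prob(i|j)=(L+\rho(ij))/(2L)$ is strictly between
$\Prob(i)=1/2$ and $1$, which gives (\ref{cb1}), (\ref{cb5}), and
distinctness. For triples in $\cB$, (\ref{rank}) gives (\ref{cb2}) and
(\ref{cb3}). Equation (\ref{cb4}) for $(i,j,k)$ reads
$n_{\{i,j,k\}}=(L+\rho(ij))(L+\rho(jk))$; it holds for triples in $\cB$
and fails for all orderings of unused sets. \hfill$\Box$

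\pf{Proof of Theorem~\ref{thm3}.}
For the first two classes, Lemma~\ref{sparse} provides margins of at
least $1/(2m^3)$ and $1/(4m^2)$, respectively.

To bound the margin from above in the first class, take any of the
relations constructed in the proof of Theorem~\ref{thm1}(a), and any
representation of it, with margin $\delta$. Let $T$ be as in
Lemma~\ref{squeeze}; say $T\subseteq U$. Let $y$ be a point of $T$ with
the largest $\Prob(y)$, and let $u,v$ attain the maximum and the minimum
in the definition of $g(y)$. In the list, all of $F$ lies between $yu$
and $yv$. Each of the $n^2$ pairs $e_t$ joining $T$ to $W$ has
$a_t\in T$, and so $\Prob(a_t)\le\Prob(y)$. Summing the inequalities of
Lemma~\ref{force}(ii), we get
\[
\frac{n^2\delta}{\Prob(y)}\le r(yv)-r(yu)=\frac{g(y)}{\Prob(y)}\le\frac1{n\Prob(y)} .
\]
Thus $\delta\le n^{-3}$.

For the second class, take any of the relations constructed in the proof
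of Theorem~\ref{thm2}(a), and any representation of it, with margin
$\delta$. Choose $y,u,v$ as above, again with $T\subseteq U$, say. The
chain in $<_y$ that runs from $v$ through $W_U$ to $u$ has $n+1$ steps,
and $\Prob(y|\cdot)$ drops by at least $\delta$ at each of them. Hence
$(n+1)\delta\le g(y)\le1/n$, and $\delta\le n^{-2}$.

For the third class, consider first the betweenness formed by all
increasing and all decreasing triples in $\{1,\ldots,m\}$. In each of its
representations, the sequence
$\Prob(1|2),\Prob(1|3),\ldots,\Prob(1|m)$ drops by at least the margin at
every step, and so the margin is at most $1/(m-2)$.

Conversely, let $\cB$ be a betweenness on $\{1,\ldots,m\}$ all of whose
triples are increasing or decreasing. Let $v_1,\ldots,v_m$ be the
symmetric Markov chain on $\{-1,1\}$ with $\Ex v_i=0$ and
$\Ex v_iv_j=\theta^{|i-j|}$, where $\theta=1-1/m$. Let $E_i$ be the event
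$v_i=1$. Then $\Prob(i|j)=(1+\theta^{|i-j|})/2$. Every increasing or
decreasing triple satisfies (\ref{cb1})--(\ref{cb5}), with slack at least
$\theta^{m-1}(1-\theta)/2\ge1/(2em)$ in (\ref{cb2}) and (\ref{cb3}); every
other triple violates (\ref{cb2}) or (\ref{cb3}).

All outcomes $v$ have positive probability, so we may perturb their
probabilities as in Chv\'atal, Mat\'u\v{s}, and Zw\'ol\v{s} (2016): add
$\varepsilon\sum_I\phi_I(v)$ to the probability of $v$, where $I$ runs
through the unused sets and $\varepsilon$ is small and positive. This
preserves all $\Prob(E_i)$ and $\Prob(E_iE_j)$, and it changes
$\Prob(E_iE_jE_k)$ exactly when $\{i,j,k\}$ is unused. The result is a
representation of $\cB$ with margin at least $1/(2em)$. \hfill$\Box$

\pf{Proof of Corollary~\ref{cor1}.}
Take the relation of Theorem~\ref{thm1}(a). In the representation given
by Lemma~\ref{sparse}, merge outcomes that belong to the same events; at
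most $1+m+\binom m2+\binom m3\le m^3$ outcomes remain, all with rational
probabilities. On the other hand, if the probabilities of the outcomes in
some representation have a common denominator $N$, then splitting the
outcomes yields a uniform representation of size $N$, and so
$N>c_1m^6$. \hfill$\Box$

\bigskip

\noindent{\bf\Large References}

\bigskip
\setlength{\parindent}{0pt}
\setlength{\parskip}{8pt}

Bilu, Y. \& Linial, N. (2005). Monotone maps, sphericity and bounded
second eigenvalue. {\em Journal of Combinatorial Theory, Series B, 95,\/}
283--299.

Chv\'atal, V., Mat\'u\v{s}, F. \& Zw\'ol\v{s}, Y. (2016). Patterns of
conjunctive forks. arXiv:1608.03949.

Chv\'atal, V. \& Wu, B. (2012). On Reichenbach's causal betweenness.
{\em Erkenntnis, 76,\/} 41--48. arXiv:0902.1763.

De Lathauwer, L., De Moor, B. \& Vandewalle, J. (2000). A multilinear
singular value decomposition. {\em SIAM Journal on Matrix Analysis and
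Applications, 21,\/} 1253--1278.

Eisenberg, B. \& Ghosh, B.K. (1987). Independent events in a discrete
uniform probability space. {\em The American Statistician, 41,\/} 52--56.

Graver, J.E. \& Jurkat, W.B. (1973). The module structure of integral
designs. {\em Journal of Combinatorial Theory, Series A, 15,\/} 75--90.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. {\em Journal of the American Statistical Association, 58,\/}
13--30.

Horn, R.A. \& Johnson, C.R. (1991). {\em Topics in Matrix Analysis.\/}
(Cambridge: Cambridge University Press.)

Koller, D. \& Megiddo, N. (1994). Constructing small sample spaces
satisfying given constraints. {\em SIAM Journal on Discrete Mathematics,
7,\/} 260--274.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type
positif sur les sph\`eres. {\em Advances in Mathematics, 31,\/} 16--30.

Kuperberg, G., Lovett, S. \& Peled, R. (2017). Probabilistic existence of
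regular combinatorial structures. {\em Geometric and Functional Analysis,
27,\/} 919--972.

Maldonado, G.L., Mart\'{\i}nez-Sandoval, L., Raggi, M. \&
Rold\'an-Pensado, E. (2026). Disconnected graphs and extremal bounds for
realizable distance orders. arXiv:2608.15853.

Reichenbach, H. (1956). {\em The Direction of Time.\/} (Berkeley and Los
Angeles: University of California Press.)

Sonin, I.M. (2012). Independent events in a simple random experiment and
the meaning of independence. arXiv:1204.6731.

\end{document}
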